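# Flat Minima Become Saddle Points: A Phase Transition in Federated Minima Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimizers are expected to inherit a preference for flat minima from local SGD. FedAdamom was designed to keep this preference while escaping saddle points quickly. In experiments, however, minima become sharper as clients become more heterogeneous, and the escape-time theory behind FedAdamom contains no heterogeneity parameter. We determine how FedAvg, FedAvgM, and long-memory FedAdam and FedAdamom move along a manifold of minimizers when fluctuations are small.

For Dirichlet clients, FedAvg follows the gradient flow of an explicit function of the Hessian spectrum, and this function has a phase transition. With $s$ clients per round, $K$ local steps and batch size $B$, FedAvg penalizes every Hessian eigenvalue if the concentration $\alpha$ is at least $B(K(s-1)-s)$. Below this threshold, it pushes eigenvalues toward a positive target that grows with heterogeneity.

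With small local steps and an infinite cohort, flat minima are saddle points of the landscape that the server sees, and no bounded adaptation of momentum or learning rate prevents sharpening. In a sparse regression model, crossing the threshold replaces exact recovery by failure to generalize. We also give a server momentum and learning rate that remove the transition at no communication cost.

## 1. Introduction

In federated learning (FL), clients train copies of a model and a server combines their updates, by averaging [2], by momentum [3], or with adaptive learning rates [4]. Hou et al. [1] ask which minima these methods select. Building on the diffusion theory of Xie et al. [5], they argue that FedAvg and FedAvgM share SGD's preference for flat minima, that FedAdam weakens it, and that their method FedAdamom preserves it.

Their first figure shows an effect that these formulas do not describe. Both FedAvg and FedAdam reach sharper minima as the Dirichlet parameter $\alpha$ decreases. Does heterogeneity merely weaken the preference for flatness, and can the server optimizer restore it?

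We answer these questions for minimizers that form a manifold, as they do in overparameterized models. Selection then occurs through a slow drift along the manifold, without crossing barriers. We show that heterogeneity reverses this drift.

The mechanism is visible when two clients fit a product $x_1x_2$ to different targets. Gradient flow conserves $x_1^2-x_2^2$, so both clients stay on one branch of a hyperbola. Their midpoint has a larger value of $|x_1^2-x_2^2|$, and therefore leads to a sharper minimum. Averaging thus competes with the flattening effect of gradient noise.

Our contributions are as follows.

- We prove a limit theorem for the four optimizers above. It allows heterogeneous clients, minibatch noise, client sampling and non-vanishing local step sizes (Theorem 1).
- We compute the implicit regularizer of FedAvg and FedAvgM. This gives the critical heterogeneity, the target sharpness, and a server setting that restores flattening (Theorems 2 and 3).
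- We show that, for small local steps, long-memory FedAdamom has the same threshold as FedAvg. FedAdam can sharpen without bound at every positive level of heterogeneity (Theorem 4).
- We show that, for the mean client update, flat minima are saddle points, so that escaping saddles and retaining flat minima conflict (Theorem 5).
- We prove that the transition also governs test error in a sparse regression model (Theorem 6).

## 2. Related Work

**Sharpness in Federated Learning.** Caldarola et al. [6] connect heterogeneity, sharpness and poor generalization experimentally. Khandelwal et al. [7] observe sharpness rising and then equilibrating during federated training.

A second-order expansion shows that local steps reward gradient dispersion [8–10]. Lim et al. [10] argue from this expansion and a Fisher approximation that FedAvg moves toward sharp minima. That qualitative idea is theirs, and it is the closest precedent for this paper. To our knowledge, the long-time limit with heterogeneous clients, the threshold, the target sharpness and the generalization transition are new.

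**Implicit Bias near Minimizers.** Label-noise SGD reduces sharpness along a manifold of minimizers [11–13]. Later work treats momentum [15] and Adam [16, 17], and our long-memory scaling follows [16]. Gu et al. [14] show that local steps strengthen flattening when all workers sample the same distribution. Our formulas recover the label-noise regularizers of [12–14, 16] as special cases.

The proof uses the classical perturbed test function method [19]. Section 6 uses the model and mirror-map description of Woodworth et al. [18]. Its recovery half parallels the result of [13] for SGD.

## 3. Preliminaries

### 3.1. Problem setting

The global loss is $f:\mathbb R^d\to\mathbb R$. A random client has loss $f+e$, where $\mathbb Ee=0$. Its $k$-th minibatch loss is $f+e+n_k$. Given the client, the functions $n_k$ are i.i.d. with mean zero. Starting from $x$, the client takes $K$ gradient steps of size $\eta$ on these losses and returns its displacement $\Delta(x)$.

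In round $t$, the server averages $s$ independent copies of $\Delta(x_t)$ to obtain $\Delta_t$. It then sets

$$
\begin{aligned}
v_{t+1}&=\beta_2v_t+(1-\beta_2)\Delta_t^2/\delta^2,\\
m_{t+1}&=\beta_{1,t}m_t+(I-\beta_{1,t})\Delta_t,\\
x_{t+1}&=x_t+D_tm_{t+1}.
\end{aligned}\tag{1}
$$

Squares are entrywise, and the normalization $\delta$ is defined below. The matrices $D_t=D(v_{t+1})$ and $\beta_{1,t}=\beta_1(v_{t+1})$ are diagonal.

| Method | $D(v)$ | $\beta_1(v)$ |
|---|---|---|
| FedAvg | $I$ | $0$ |
| FedAvgM | $\gamma I$ | $\beta I$ |
| FedAdam | $\gamma\operatorname{diag}(v)^{-1/2}$ | $\beta I$ |
| FedAdamom | $\gamma I$ | $\operatorname{diag}\operatorname{clip}_{[0,\bar\beta]}(1-v/\operatorname{mean}(v))$ |

### 3.2. Manifolds of minimizers

**Assumption 1.** *The loss $f$ is smooth, with bounded derivatives of each positive order. The set $\Gamma$ is a smooth submanifold of minimizers. On $\Gamma$, the Hessian $H=\nabla^2f$ satisfies $\ker H(z)=T_z\Gamma$.*

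Let $\|e\|$ denote the supremum of the derivatives of $e$ of orders one to three.

**Assumption 2.** *The functions $e,n_k$ are $C^3$. For some $0<\nu\le\sqrt K$ and every $p\ge1$,*

$$(\mathbb E\|e\|^p)^{1/p}\le C_p\nu/\sqrt K,\qquad(\mathbb E\|n_k\|^p)^{1/p}\le C_p\nu .$$

*For $z\in\Gamma$, the covariances $\Sigma_b=\operatorname{Cov}\nabla e(z)$ and $\Sigma_w=\operatorname{Cov}\nabla n_k(z)$ vanish on $T_z\Gamma$.*

We use three scales:

$$h=K\eta,\qquad\varepsilon=\nu\sqrt\eta,\qquad\delta=\varepsilon\sqrt h .$$

They measure local training time, the fluctuation of the global model, and the spread of client updates. Only $\varepsilon$ has to tend to zero.

**Assumption 3.** *We have $h\le h_0$, $\eta H\preceq I$ on $\Gamma$, and $1-\beta_2=\kappa\delta^2$ for a fixed $\kappa>0$. The maps $D,\beta_1$ are Lipschitz, $D$ is bounded and uniformly positive definite, and $0\preceq\beta_1\preceq\bar\beta I$ with $\bar\beta<1$. One of the following holds:*

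*(i) $D=\gamma I$ and $\beta_1=\beta I$, with $\tilde\gamma:=\gamma\frac{1-\beta}{1+\beta}<2$;*

*(ii) $h_0$ is a sufficiently small constant.*

For the adaptive methods, we modify $D$ and $\beta_1$ outside a compact range of positive $v$. Theorem 1 shows that the modification is inactive with high probability if the limiting trajectory stays in the interior of that range.

### 3.3. Dirichlet clients

Our closed formulas use the following model. Let $f=\frac1N\sum_j\ell_j$, where the $\ell_j$ are smooth with bounded derivatives, and assume the Fisher identity

$$\frac1N\sum_j\nabla\ell_j\nabla\ell_j^\top=H\quad\text{on }\Gamma.\tag{2}$$

This is the noise model of the diffusion theory in [1, 5]. It holds exactly for squared loss with unit label noise.

Each client draws weights on the examples from $\operatorname{Dir}(\alpha/N,\dots,\alpha/N)$. It samples minibatches of size $B$ with replacement according to these weights. The Dirichlet covariance formula and the law of total covariance give

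$$\Sigma_b=\theta_bH,\qquad\Sigma_w=\theta_wH,\qquad\theta_b=\frac1{1+\alpha},\qquad\theta_w=\frac{\alpha}{(1+\alpha)B}.\tag{3}$$

The weights fluctuate by $O(\sqrt{\theta_b})$ in every $L^p$, and the minibatch frequencies by $O(B^{-1/2})$. Hence Assumption 2 holds with $\nu^2=\theta_w+K\theta_b$. In particular, $\varepsilon\to0$ if $\eta\to0$ with everything else fixed. It also tends to zero if $\eta,K$ are fixed and $\alpha,B\to\infty$ at any ratio.

Clients that each hold $N_c$ i.i.d. examples satisfy (3) with $\alpha=N_c-1$. Dirichlet weights on *classes* are covered by Theorem 1, but need not satisfy (3).

## 4. Slow Dynamics of FL

At $z\in\Gamma$, define

$$A=I-\eta H,\qquad W=I-A^K,\qquad J_k=\eta\sum_{j<k}A^j,\qquad C_k=J_k\Sigma_bJ_k+\eta^2\sum_{j<k}A^j\Sigma_wA^j .$$

Freeze $(z,v)$ and consider the linearized server

$$m^+=\beta_1m+(I-\beta_1)(-Wu+\zeta),\qquad u^+=u+Dm^+,\tag{4}$$

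started at zero and driven by independent centered noise of covariance $C_K/s$. Let $V(z,v)$ be the limiting covariance of $u$. Define a tangent vector $F(z,v)$ by

$$\langle F,q\rangle=\frac\eta2\sum_{k<K}\Big(\langle\partial_qH,\,A^kVA^k+C_k\rangle-\langle\partial_q\Sigma_b,\,J_k\rangle\Big),\qquad q\in T_z\Gamma.\tag{5}$$

Finally, let $\Pi=U(U^\top D^{-1}U)^{-1}U^\top$, where the columns of $U$ form a basis of $T_z\Gamma$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Fix $T>0$, a compact set $\Gamma_0\subset\Gamma$, and $v_0$. Start (1) at $x_0\in\Gamma_0$ with $m_0=0$. Let $(\bar z,\bar v)$ start at $(x_0,v_0)$ and solve*

$$\dot z=-\Pi F,\qquad\dot v=\kappa\big(\operatorname{diag}(WVW+C_K/s)-\delta^2v\big).\tag{6}$$

*If $\bar z(t)\in\Gamma_0$ for $t\le T/\delta^2$, then*

$$\mathbb P\Big(\max_{t\le T/\delta^2}\big(|x_t-\bar z(t)|+|v_t-\bar v(t)|\big)>\sqrt\varepsilon\Big)\le C\sqrt\varepsilon ,$$

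*where $C$ does not depend on $\eta,K,\nu$ or $s$.*

The proof is in Appendices A and B. The right side of (6) is $O(\delta^2)$, so this horizon allows motion of order one. The first term in (5) penalizes curvature in the directions where the iterates fluctuate. The second rewards disagreement between client gradients.

From now on the clients are Dirichlet. The remaining results of this section are proved in Appendix C.

### 4.1. FedAvg Slow Dynamics

For $0\le\lambda\le1/\eta$, put

$$S_1=\sum_{k<K}(1-\eta\lambda)^k,\qquad S_2=\sum_{k<K}(1-\eta\lambda)^{2k}.$$

Given $\chi$, define $\varphi_\chi$ by $\varphi_\chi(0)=0$ and

$$\varphi_\chi'(\lambda)=\frac{\eta^2}{2(2-\eta\lambda)}\Big[\theta_wK+\theta_bS_1-(1-\chi)\big(\theta_bS_1^2+\theta_wS_2\big)\Big].\tag{7}$$

**Theorem 2.** *For FedAvg, the limiting motion is*

$$\dot z=-\nabla_\Gamma\operatorname{tr}\varphi_{1/s}(H(z)).$$

*Let $K,s\ge2$ and $\alpha^*=B(K(s-1)-s)$.*

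*(a) If $\alpha\ge\alpha^*$, then $\varphi_{1/s}$ is strictly increasing on $[0,1/\eta]$.*

*(b) If $\alpha<\alpha^*$, there is a unique $\lambda^*\in(0,1/\eta)$ such that $\varphi_{1/s}$ is strictly decreasing below $\lambda^*$ and strictly increasing above it. Moreover, $\lambda^*$ strictly increases as $\alpha$ decreases.*

*(c) If $\alpha K/B\to\infty$ and $\alpha/(BK)\to0$, then*

$$\lambda^*\sim\frac1\eta\sqrt{\frac{(1-1/s)B}{\alpha K}} .$$

Below the threshold, FedAvg therefore rewards increasing any nonzero eigenvalue smaller than $\lambda^*$. Greater heterogeneity raises this target, in agreement with the trend in Figure 1 of [1]. Little heterogeneity is needed: $s=5$ and $K=B=50$ give $\alpha^*=9750$.

Formula (7) identifies the cause. When $s=1$, there is no averaging and the negative term vanishes. Otherwise, that term is proportional to $C_K$, the variance of the client models being averaged.

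### 4.2. FedAvgM Slow Dynamics

**Theorem 3.** *For FedAvgM under Assumption 3(i), the limiting motion is $\dot z=-\gamma\nabla_\Gamma\operatorname{tr}\varphi_\chi(H)$, where*

$$\chi(\lambda)=\frac\gamma s\cdot\frac{2-W(\lambda)}{2-\tilde\gamma W(\lambda)},\qquad W(\lambda)=1-(1-\eta\lambda)^K .$$

*In particular, the choice*

$$\gamma=s,\qquad\beta=\frac{s-1}{s+1}$$

*satisfies Assumption 3(i) and gives $\chi\equiv1$. The regularizer is then strictly increasing for every $\alpha$, $K$ and $B$.*

Momentum is what makes this learning rate stable. Without it, $\gamma=s$ is unstable as soon as $W(\lambda)>2/s$. The price of the remedy is that the global model has the stationary variance of FedAvg with one client per round.

### 4.3. FedAdam and FedAdamom Slow Dynamics

Define the effective heterogeneity

$$\vartheta=\frac{(K-1)\theta_b}{\nu^2}=\frac{(K-1)B}{\alpha+KB}.$$

**Theorem 4.** *Fix $K,B,\alpha,s$ and let $\eta\to0$. In the time variable $\tau=\delta^2t$, the process $(x_t,v_t)$ converges in probability to the solution of*

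$$z'=-\frac14\,\Pi\sum_j\Big(\frac{D_{jj}(v)}s-\vartheta\Big)\nabla H_{jj},\qquad v_j'=\kappa\Big(\frac{H_{jj}}s-v_j\Big),\tag{8}$$

*uniformly on compact intervals of existence. In particular:*

*(a) FedAvg (with $\gamma=1$), FedAvgM and FedAdamom all follow*

$$z'=-\frac\gamma4\Big(\frac\gamma s-\vartheta\Big)\nabla_\Gamma\operatorname{tr}H.\tag{9}$$

*This is gradient ascent on sharpness exactly when $\alpha<\alpha^*_\gamma:=B\big(s(K-1)/\gamma-K\big)$.*

*(b) Where all $H_{jj}>0$, the rest points of FedAdam correspond to the critical points on $\Gamma$ of*

$$\sum_j\Big(2\gamma\sqrt{H_{jj}/s}-\vartheta H_{jj}\Big).$$

*(c) There is a two-parameter model with the following property. For every $K\ge2$, every finite $\alpha$, and every $B,s,\gamma$, the FedAdam flow (8) reaches arbitrarily large sharpness from all sufficiently sharp initial points, with $v_0=\operatorname{diag}(H)/s$.*

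Slowly adapting the momentum thus leaves the threshold unchanged. Adapting the learning rate creates feedback: a sharper coordinate receives a smaller learning rate, which weakens its flattening force but not its sharpening force.

## 5. Flat Minima as Saddle Points

Section 4 assumes that the second moment changes slowly. We now allow arbitrary adaptation, including FedAdamom with any $\beta_2$. In exchange, we take the population limit $s=\infty$, in which $\Delta_t=\mathbb E\Delta(x_t)$.

Let $R=\operatorname{tr}\varphi_0(H)$, and let $z_t$ be the nearest point of $\Gamma$ to $x_t$.

**Theorem 5.** *Suppose Assumption 1 holds, $h\le h_0$, and $\eta H\preceq I$ on $\Gamma$. In (1), allow any history-dependent diagonal matrices $0\preceq\beta_{1,t}\preceq\bar\beta I$ and symmetric matrices $\gamma I\preceq D_t\preceq\Lambda\gamma I$. Start at $x_0\in\Gamma_0$ with $m_0=0$.*

*There are $c,C>0$, independent of $\eta,K,B,\alpha,\gamma$ and of the adaptation rule, such that if $\varepsilon,\gamma h\le c$, then*

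$$R(z_t)\le R(z_0)-\frac\gamma2\sum_{j<t}|\nabla_\Gamma R(z_j)|^2+C\varepsilon^2\delta^2\tag{10}$$

*whenever $t\le T/(\gamma\delta^2)$ and $z_0,\dots,z_{t-1}\in\Gamma_0$. For fixed $K\ge2$, $B$ and $\alpha$, this gives*

$$\operatorname{tr}H(z_t)\ge\operatorname{tr}H(z_0)+\frac{\vartheta\gamma\delta^2}8\sum_{j<t}|\nabla_\Gamma\operatorname{tr}H(z_j)|^2-O(\eta).\tag{11}$$

The proof, in Appendix D, shows that the mean update is approximately the negative gradient of a surrogate loss. This surrogate curves upward across $\Gamma$. Along $\Gamma$ it equals $R$, which for small steps is $-\vartheta\delta^2\operatorname{tr}H/4$ to leading order.

A locally flattest minimizer of $f$ is therefore a saddle of the landscape presented to the server. By (11), the same learning rate that speeds up escape from this saddle speeds up sharpening.

## 6. Generalization Analysis

Consider the diagonal linear network

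$$w(x)=x_+^2-x_-^2,\qquad x=(x_+,x_-)\in\mathbb R^{2n}.$$

Let $w^*$ be a $k$-sparse unit vector. Let $X\in\{\pm1\}^{N\times n}$ have independent uniform entries and rows $a_i$, with $N<n$. We train with loss $\frac12(a^\top w-y)^2$ on the $2N$ examples $(a_i,\,a_i^\top w^*\pm1)$.

The identity (2) holds on

$$\Gamma=\{x\in(0,\infty)^{2n}:Xw(x)=Xw^*\}.$$

The excess mean squared error on a fresh input is $|w-w^*|^2$. Call $x\in\Gamma$ *standard* if $x_+\odot x_-$ is a constant vector and $\log(x_+/x_-)\in\operatorname{row}(X)$. Gradient flow from a uniform initialization of any scale ends at such a point [18].

**Theorem 6.** *Run FedAvg, FedAvgM or FedAdamom as in Theorem 4, starting from $x_0\in\Gamma$. Let $w(\tau)$ be the limiting predictor as $\eta\to0$.*

*(a) Suppose $\alpha>\alpha^*_\gamma$ and $N\ge Ck\log(en/k)$. With probability at least $1-2e^{-cN}$ over $X$, every starting point gives $w(\tau)\to w^*$ as $\tau\to\infty$.*

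*(b) Suppose $\alpha<\alpha^*_\gamma$. Every standard starting point gives the same limit $w(\infty)$, and*

$$\mathbb E_X|w(\infty)-w^*|^2\ge1-N/n .$$

*If instead $\log(x_{0,+}/x_{0,-})\notin\operatorname{row}(X)$, the test error tends to infinity.*

The training loss is minimal throughout both limiting trajectories. Changing only the allocation of data to clients changes the number of inputs needed from $O(k\log(en/k))$ to $\Omega(n)$. The proof is in Appendix E.

## 7. Conclusion

On a manifold of minimizers, gradient noise flattens the model and averaging heterogeneous clients sharpens it. We have computed the balance between these effects, located its change of sign, and shown that the change can determine generalization. A suitable pair of server learning rate and momentum cancels the averaging term.

The results are local and require small fluctuations. They do not address transitions between isolated minima, which are the subject of the escape-time formulas in [1]. The closed formulas require (3). Short-memory adaptive optimizers with a finite cohort remain open.

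## Appendix A. One Communication Round

Fix a compact neighborhood $\Gamma_1$ of $\Gamma_0$ in $\Gamma$. Let $P$ be the orthogonal projection onto $T_z\Gamma$, and let $\mathcal N$ be the normal space.

Write $\xi=O_*(a)$ if $\|\xi\|_{L^p}=O(a)$ for every fixed $p$. Such bounds multiply, by Hölder's inequality. Assumption 2 says

$$\|e\|=O_*(\varepsilon/\sqrt h),\qquad\|n_k\|=O_*(\varepsilon/\sqrt\eta),\qquad\varepsilon\le\sqrt h .$$

On $\Gamma_1$ we have $0\preceq A\preceq I$. The eigenvalues of $W$ on $\mathcal N$ are comparable to $h$, and $W$ is $O(h)$-Lipschitz in $z$.

Let $\nabla^3f[V]$ be the vector with entries $\langle\partial_iH,V\rangle$. Define

$$
\begin{aligned}
Q_z[V]&=\frac\eta2\sum_{k<K}A^{K-1-k}\,\nabla^3f[A^kVA^k],\\
g(z)&=\eta\sum_{k<K}A^{K-1-k}\Big(\tfrac12\nabla^3f[C_k]-\mathbb E\big[\nabla^2e\,J_k\nabla e\big]\Big).
\end{aligned}
$$

As functions of $z$, these have $C^1$ norms $O(h)$ and $O(\delta^2)$ respectively. Since $PA=P$ and $J_k$ is symmetric,

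$$P\big(Q_z[V]+g(z)\big)=F.\tag{12}$$

**Lemma 1.** *Let $z\in\Gamma_1$, $|u|\le1$ and $\rho=\varepsilon+|u|$. Then*

$$\Delta(z+u)=-Wu+\zeta+r .$$

*Here $\zeta\in\mathcal N$ is centered, has covariance $C_K$, and is $O_*(\delta)$. The remainder satisfies*

$$r=O_*(\sqrt h\rho^2),\qquad\mathbb Er=-Q_z[uu^\top]-g(z)+O(h\rho^3).$$

*Proof.* Write the local iterates as $z+u_k$, so that

$$u_k-u=-\eta\sum_{j<k}(\nabla f+\nabla e+\nabla n_j)(z+u_j).$$

The contribution of $e$ is $O_*(\delta)$. The contribution of the $n_j$ is a martingale, and is $O_*(\delta)$ by Burkholder's inequality. Since $|\nabla f(z+u_j)|\le C|u_j|$, Grönwall's inequality in $L^p$ gives

$$u_k-u=O_*(\sqrt h\rho),\qquad u_k=O_*(\rho).\tag{13}$$

Define the linearized iterate

$$\bar u_k=A^ku-J_k\nabla e(z)-\eta\sum_{j<k}A^{k-1-j}\nabla n_j(z).$$

It has mean $A^ku$ and covariance $C_k$. Set $\zeta=\bar u_K-A^Ku$, which is normal to $\Gamma$ by Assumption 2. The error $r_k=u_k-\bar u_k$ equals

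$$-\eta\sum_{j<k}A^{k-1-j}\Big([\nabla f(z+u_j)-Hu_j]+[\nabla e(z+u_j)-\nabla e(z)]+[\nabla n_j(z+u_j)-\nabla n_j(z)]\Big).$$

By (13), the three contributions are $O_*(h\rho^2)$, $O_*(\delta\rho)$ and $O_*(\delta\rho)$. The last bound again uses Burkholder's inequality. Thus $r_k=O_*(\sqrt h\rho^2)$. Take $r=r_K$.

It remains to compute the means of the three brackets. The third has mean zero. The first has mean

$$\tfrac12\nabla^3f[A^juu^\top A^j+C_j]+O(\rho^3).$$

In the mean of the second, replace $\nabla e(z)$ by $\nabla e(z+u)$, since both are centered. Taylor's formula, (13) and the bound on $r_j$ give

$$\nabla e(z+u_j)-\nabla e(z+u)=\nabla^2e(z)(\bar u_j-u)+O_*(\varepsilon\rho^2).$$

Because $\mathbb E\nabla^2e=0$ and the minibatch errors are conditionally centered, the mean is $-\mathbb E[\nabla^2e\,J_j\nabla e]+O(\rho^3)$. Summing over $j$ proves the lemma. ∎

The same statement holds for an average of $s$ clients, with covariance $C_K/s$.

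## Appendix B. Proof of Theorem 1

We may assume that $\varepsilon$ is small. One-round estimates are conditional on the past, and $\mathbb E_t$ denotes conditional expectation.

### B.1. Slow and fast variables

Let $\pi(x;D)$ be a measurable nearest point of $\Gamma_1$ in the norm $|y|_{D^{-1}}=(y^\top D^{-1}y)^{1/2}$. Near $\Gamma_0$, this map is smooth and satisfies $\pi(z+y;D)=z$ for small $y\in D\mathcal N$. Its derivative in $D$ is $O(\operatorname{dist}(x,\Gamma))$, because it fixes $\Gamma$ for every $D$.

Put $L=D\beta_1(I-\beta_1)^{-1}$ and

$$\hat x_t=x_t+L(v_t)m_t,\qquad z_t=\pi(\hat x_t;D(v_t)),\qquad y_t=\hat x_t-z_t .$$

The slow variable is $Z_t=(z_t,v_t)$, and the fast variable is $X_t=(y_t,m_t)$. Write

$$u_t=x_t-z_t=y_t-Lm_t,\qquad\rho=\rho_t=\varepsilon+|X_t|.$$

Let $\sigma$ be the first time that $|X_t|>\varepsilon^{3/4}$ or $|Z_t-(\bar z(t),\bar v(t))|>r_0$, for a small fixed $r_0$. For $t<\sigma$, Lemma 1 gives $\Delta_t=O_*(\sqrt h\rho)$, and hence

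$$v_{t+1}-v_t=\kappa(\Delta_t^2-\delta^2v_t)=O_*(h\rho^2).$$

The indicator that $|\Delta_t|$ exceeds a fixed constant is $O_*(h\rho^3)$, by Markov's inequality. Local Taylor expansions are therefore valid up to errors of that order.

If the coefficients in (1) are frozen at $v_t$, then $\hat x_{t+1}=\hat x_t+D\Delta_t$ exactly. Restoring their variation changes $m_{t+1}$, $\hat x_{t+1}$ and $z_{t+1}$ by $O_*(h\rho^3)$.

Split $D\Delta_t=(D-\Pi)\Delta_t+\Pi\Delta_t$. The first term lies in $D\mathcal N$, so it does not move the projection. The second equals $\Pi r$. Consequently,

$$z_{t+1}-z_t=\partial_x\pi(\hat x_t;D)\,\Pi r+O_*(h\rho^3).$$

The matrix multiplying $r$ is determined by the past and equals $\Pi+O(\rho)$. Thus $Z_{t+1}-Z_t=O_*(\sqrt h\rho^2)$, and

$$
\begin{aligned}
\mathbb E_t(z_{t+1}-z_t)&=-\Pi\big(Q_{z_t}[u_tu_t^\top]+g(z_t)\big)+O(h\rho^3),\\
\mathbb E_t(v_{t+1}-v_t)&=\kappa\big(\operatorname{diag}(Wu_tu_t^\top W+C_K/s)-\delta^2v_t\big)+O(h\rho^3).
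\end{aligned}\tag{14}
$$

The fast variable satisfies

$$X_{t+1}=M(Z_t)X_t+\xi_t+R_t,\qquad R_t=O_*(\sqrt h\rho^2),\qquad\mathbb E_tR_t=O(h\rho^2),\tag{15}$$

where $\xi_t=(D\zeta,(I-\beta_1)\zeta)$ and, with $u=y-Lm$,

$$M(y,m)=\Big(y-DWu-\frac h{2h_0}\Pi D^{-1}y,\ \ \beta_1m-(I-\beta_1)Wu\Big).$$

The term $\Pi D^{-1}y$ vanishes at $y_t$. We include it so that $M$ is stable on all of $\mathbb R^{2d}$.

### B.2. Quadratic correctors

We first show that

$$\|M^j\|\le Ce^{-chj}.\tag{16}$$

On $T_z\Gamma\times\{0\}$, the map multiplies by $1-h/(2h_0)$. The complementary subspace $D\mathcal N\times\mathbb R^d$ is invariant. On it, for small $h$,

$$|y^+|_{D^{-1}}\le(1-ch)|y|_{D^{-1}}+Ch|m|,\qquad|m^+|\le(\bar\beta+Ch)|m|+Ch|y|.$$

Hence $|y|_{D^{-1}}+c'|m|$ contracts by a factor $1-ch/2$, if $c'$ and then $h$ are small enough.

Under Assumption 3(i), it remains to treat $h$ bounded below. Each normal eigenvector of $H$ gives a $2\times2$ block with determinant $\beta$ and trace $1+\beta-\gamma(1-\beta)W$. The block is stable because $0<\tilde\gamma W<2$, and these blocks lie in a compact stable family. Tangential momentum decays by $\beta$. This proves (16).

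For a bounded Lipschitz field $S(Z)$ of symmetric matrices, define

$$\Phi_S=h\sum_{j\ge0}(M^\top)^jSM^j,\qquad\text{so that}\qquad M^\top\Phi_SM-\Phi_S=-hS .$$

Since $M$ is $O(h)$-Lipschitz, (16) shows that $M^j$ is $O(hje^{-chj})$-Lipschitz. Thus $\Phi_S$ is bounded and Lipschitz, uniformly in $h$.

Let $\Phi$ be any bounded Lipschitz symmetric field. For $t<\sigma$, expanding (15) gives

$$X_{t+1}^\top\Phi(Z_{t+1})X_{t+1}=X_t^\top M^\top\Phi(Z_t)MX_t+\Xi_t,\tag{17}$$

where

$$\Xi_t=O_*(\delta\rho),\qquad\mathbb E_t\Xi_t=\operatorname{tr}(\Phi\operatorname{Cov}\xi_t)+O(h\rho^4/\varepsilon).\tag{18}$$

Indeed, the terms containing $R_t$ have mean $O(h\rho^3)$, and changing the argument of $\Phi$ costs $O_*(\sqrt h\rho^4)$. We then use $\varepsilon\le\rho\le2\varepsilon^{3/4}$ and $\varepsilon\le\sqrt h$.

### B.3. Confinement

Since $\|M\|\le1+Ch$, the field $\Phi=\Phi_I+c'I$ satisfies $M^\top\Phi M-\Phi\preceq-hI/2$ for small $c'>0$. Define

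$$Y_t=1+X_t^\top\Phi(Z_t)X_t/\varepsilon^2,$$

which is comparable to $\rho_t^2/\varepsilon^2$. For $t<\sigma$, equations (17) and (18) give

$$Y_{t+1}\le(1-ch)Y_t+\Xi'_t,\qquad\Xi'_t=O_*(\sqrt{hY_t}),\qquad\mathbb E_t\Xi'_t\le Ch .$$

Expanding the sixth power yields

$$\mathbb E_tY_{t+1}^6\le(1-ch)Y_t^6+ChY_t^5\le(1-ch/2)Y_t^6+Ch .$$

Let $t_*=\lfloor T/\delta^2\rfloor$. Iterating this inequality gives

$$\mathbb E[\rho_t^4;\,t<\sigma]\le C\varepsilon^4,\qquad\mathbb EY^6_{\sigma\wedge t_*}\le1+Cht_*\le C\varepsilon^{-2}.\tag{19}$$

If $|X_t|>\varepsilon^{3/4}$, then $Y_t^6\ge c\varepsilon^{-3}$. Therefore, with probability at least $1-C\varepsilon$,

$$|X_t|\le\varepsilon^{3/4}\quad\text{for all }t\le\sigma\wedge t_* .\tag{20}$$

### B.4. Averaging

Coordinate $i$ of (14) has the form

$$b_i^0(Z_t)+hX_t^\top S_i(Z_t)X_t+O(h\rho^3),$$

with $S_i$ bounded and Lipschitz. Define the corrected variable

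$$\tilde Z_{t,i}=Z_{t,i}+X_t^\top\Phi_{S_i}(Z_t)X_t .$$

By (17), the quadratic terms cancel, leaving

$$\mathbb E_t(\tilde Z_{t+1,i}-\tilde Z_{t,i})=b_i^0+h\operatorname{tr}(S_i\Sigma_X)+O(h\rho^4/\varepsilon),$$

where $\Sigma_X=\sum_jM^j\operatorname{Cov}(\xi_t)(M^\top)^j$.

The matrix $\Sigma_X$ is the limiting covariance of (4) in the coordinates $(y,m)$. So the main term is (14) with $u_tu_t^\top$ replaced by $V$. By (12), this is the vector field $b$ in (6). Its size and Lipschitz constant are $O(\delta^2)$.

Sum up to $\sigma\wedge t_*$. There are three errors.

- The conditional-mean errors have total expected absolute value at most $Ct_*h\varepsilon^3\le C\varepsilon$, by (19).
- The martingale increments are $O_*(\sqrt h\rho_t^2)$. By (19) and Doob's inequality, their maximal partial sum has $L^2$ norm at most $C\sqrt{t_*h}\,\varepsilon^2\le C\varepsilon$.
- On the event (20), $|\tilde Z_t-Z_t|\le C\varepsilon^{3/2}$.

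The Euler discretization error for $b$ is $O(\delta^2)$. Grönwall's and Markov's inequalities now show that, with probability at least $1-C\sqrt\varepsilon$, both (20) and

$$\max_{t\le\sigma\wedge t_*}|Z_t-(\bar z(t),\bar v(t))|\le\sqrt\varepsilon/4$$

hold. On this event $\sigma>t_*$ and $|x_t-z_t|\le C\varepsilon^{3/4}$. The theorem follows. ∎

## Appendix C. Proofs of Theorems 2–4

Differentiating $HP=0$ along $\Gamma$ gives

$$P(\partial_qH)P=0.\tag{21}$$

### C.1. The spectral formula

For FedAvg and FedAvgM, the matrices $A,J_k,C_k,V$ are functions of $H$. By (21), their values on $\ker H$ do not affect (5).

Fix an eigenvalue $\lambda>0$, and put $a=1-\eta\lambda$. Then

$$J_k=\frac{1-a^k}\lambda,\qquad C_k=\frac{\theta_b(1-a^k)^2}\lambda+\frac{\eta\theta_w(1-a^{2k})}{1+a}.$$

In particular, $C_K=\eta^2\lambda(\theta_bS_1^2+\theta_wS_2)$. Recursion (4) becomes

$$u_{t+1}=\big(1+\beta-\gamma(1-\beta)W\big)u_t-\beta u_{t-1}+\gamma(1-\beta)\zeta_t .$$

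Its Yule–Walker equations give

$$V=\frac{\gamma C_K}{sW(2-\tilde\gamma W)}=\frac{\chi C_K}{W(2-W)} .$$

Thus $\langle F,q\rangle=\langle\partial_qH,\phi(H)\rangle$, where

$$\phi(\lambda)=\frac\eta2\Big[S_2V-\frac{\theta_b}\lambda(S_1-S_2)+\frac{\eta\theta_w}{1+a}(K-S_2)\Big].$$

Substituting the geometric-series identities

$$W(2-W)=\eta\lambda(1+a)S_2,\qquad S_1-S_2=\frac{\eta\lambda S_1(S_1-1)}{1+a}$$

gives $\phi=\varphi_\chi'$. Hence $F=\nabla_\Gamma\operatorname{tr}\varphi_\chi(H)$. Since $\Pi=\gamma P$, this proves the flow formulas in Theorems 2 and 3.

The parameters in Theorem 3 give $\tilde\gamma=1$ and $\chi=1$. The bracket in (7) is then $\theta_wK+\theta_bS_1>0$. ∎

### C.2. The phase transition

Put $\omega=1-1/s$. Since $\theta_w/\theta_b=\alpha/B$, the sign of $\varphi'_{1/s}(\lambda)$ is the sign of $\alpha/B-\Theta(\lambda)$, where

$$\Theta(\lambda)=\frac{S_1(\omega S_1-1)}{K-\omega S_2}.$$

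Both $S_1$ and $S_2$ decrease strictly from $K$ to $1$ on $[0,1/\eta]$. Therefore $\Theta$ decreases strictly while it is positive, and it remains nonpositive afterwards. Its endpoint values satisfy

$$\Theta(0)=K(s-1)-s,\qquad\Theta(1/\eta)<0 .$$

This proves Theorem 2(a) and (b).

At $\lambda^*$,

$$S_1(\omega S_1-1)=\frac\alpha B(K-\omega S_2).$$

In regime (c), the right side is $o(K^2)$, so $S_2\le S_1=o(K)$. The right side is therefore asymptotic to $\alpha K/B\to\infty$, which gives $S_1\sim\sqrt{\alpha K/(B\omega)}$. Finally, $a^K\le S_1/K\to0$, so $S_1\sim1/(\eta\lambda^*)$. ∎

### C.3. Small local steps

Fix $K,B,\alpha,s$. Then

$$W=hH+O(h^2),\qquad J_k=k\eta I+O(\eta^2),\qquad C_K=\delta^2H+O(\eta\delta^2),$$

and every $C_k$ is $O(\delta^2)$.

In the stationary version of (4), $u$ has $L^2$ norm $O(\varepsilon)$ by (16). The recursion for $m$ then gives $\|m\|_{L^2}=O(\delta)$. The variable $y=u+Lm$ lies in $D\mathcal N$ and satisfies $y^+=y-DWu+D\zeta$. Its covariance $V_y$ therefore obeys

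$$DHV_y+V_yHD=\frac{\varepsilon^2}sDHD+O(\varepsilon^2\sqrt\eta).$$

The matrix $DH$ has positive spectrum on $D\mathcal N$, so this equation determines $V_y$ up to the stated error. Since $H\Pi=0$ and $D-\Pi$ has range $D\mathcal N$, we obtain

$$V=\frac{\varepsilon^2}{2s}(D-\Pi)+O(\varepsilon^2\sqrt\eta).$$

Substituting in (5) and using (21) gives

$$\langle F,q\rangle=\frac{\delta^2}4\sum_j\Big(\frac{D_{jj}}s-\vartheta\Big)\partial_qH_{jj}+O(\delta^2\sqrt\eta\,|q|).$$

Also $WVW=O(h\delta^2)$. After rescaling time, the vector field in (6) converges uniformly on compact sets to that in (8). Theorem 1 and Grönwall's inequality prove the convergence claim.

Part (a) follows by setting $D=\gamma I$. Part (b) follows by setting $v_j=H_{jj}/s$.

For (c), use the two losses $\frac12(x_1x_2-1\pm1)^2$ and the manifold $\Gamma=\{(e^r,e^{-r}):r\in\mathbb R\}$. Here $H_{11}=e^{-2r}$ and $H_{22}=e^{2r}$. On any compact time interval, we may cut off the losses outside a large ball. This does not affect the limit, because local iterates remain within $O(\eta)$ of the global model.

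Put $H^*=\gamma^2/(s\vartheta^2)$. By symmetry, assume $e^{2r(0)}>\max(H^*,1/H^*)$. By (8), $r'$ is a positive multiple of

$$(\vartheta-D_{22}/s)e^{2r}+(D_{11}/s-\vartheta)e^{-2r}.$$

While $r\ge r(0)$, the equations for $v$ give $sv_2\ge e^{2r(0)}>H^*$ and $sv_1\le e^{-2r(0)}<H^*$. Both coefficients are then positive. Hence $r$ increases, with speed bounded below on every bounded range, and $\operatorname{tr}H=2\cosh2r$ is unbounded. ∎

## Appendix D. Proof of Theorem 5

Write $x=z+y$ with $y\in\mathcal N$, and define

$$G(x)=W(z)y+g(z),\qquad\tilde f(x)=R(z)+\langle g(z),y\rangle+\tfrac12y^\top W(z)y .$$

Equation (12) and Appendix C.1, with $V=0$, give $Pg=\nabla_\Gamma R$. In particular, $|G|\ge|\nabla_\Gamma R|$. The map $G$ is $O(h)$-Lipschitz, and $R$ has $C^1$ norm $O(\delta^2)$.

By Lemma 1 and direct differentiation, both $\mathbb E\Delta+G$ and $\nabla\tilde f-G$ are $O(h|y|^2+h\varepsilon^3)$. Moreover, $h|y|\le C(|G|+\delta^2)$. Multiplying this by $|y|$ and applying Young's inequality to $\delta^2|y|$ shows that, for $|y|\le\sqrt\varepsilon$,

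$$|\mathbb E\Delta+G|+|\nabla\tilde f-G|\le C\sqrt\varepsilon\,|G|+Ch\varepsilon^3.\tag{22}$$

Suppose for now that the segments joining $x_0,\dots,x_t$ lie in this tube. Put $G_j=G(x_j)$ and $o_j=m_{j+1}+G_j$. Then $o_0=O(\delta^2)$, and for $j\ge1$,

$$o_j=\beta_{1,j}(o_{j-1}+G_j-G_{j-1})+(I-\beta_{1,j})(\Delta_j+G_j).$$

Since $x_{j+1}-x_j=D_j(-G_j+o_j)$, we have

$$|G_j-G_{j-1}|\le C\gamma h(|G_{j-1}|+|o_{j-1}|).$$

For small $\gamma h$, the coefficient of $|o_{j-1}|$ in the resulting recursion is at most $(1+\bar\beta)/2$. Taking $\ell^2$ norms and using (22) gives

$$\sum_{j<t}|o_j|^2\le C\delta^4+C\big((\gamma h)^2+\varepsilon\big)\sum_{j<t}|G_j|^2+Cth^2\varepsilon^6.\tag{23}$$

Next, integrate $\nabla\tilde f$ along one step. Using (22), the Lipschitz bound on $G$, and Young's inequality,

$$\tilde f(x_{j+1})-\tilde f(x_j)\le-\tfrac34\gamma|G_j|^2+C\gamma\big(|o_j|^2+h^2\varepsilon^6\big).$$

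Sum this inequality and apply (23). Since $\gamma h,\varepsilon\le c$ and $\gamma t\le T/\delta^2$, we obtain

$$\tilde f(x_t)+\frac\gamma2\sum_{j<t}|G_j|^2\le R(z_0)+C\varepsilon^2\delta^2 .$$

On the other hand,

$$\tilde f(z+y)\ge R(z)+ch|y|^2-C\varepsilon^2\delta^2 .$$

These two bounds give (10). They also give $|y_t|\le C_1\varepsilon$ for a fixed $C_1$.

This justifies the tube assumption by induction. If $|y_j|\le C_1\varepsilon$ for $j\le t$, then $|\Delta_j|\le Ch\varepsilon$. Each coordinate of $m_{t+1}$ is a convex combination of zero and past update coordinates, so the next step has length $O(\varepsilon)$. For small $\varepsilon$, it stays in the tube.

For fixed $K,B,\alpha$, formula (7) gives

$$R=-\frac{\vartheta\delta^2}4\operatorname{tr}H+O(\eta\delta^2)\quad\text{in }C^1(\Gamma_1).$$

Substituting this into (10) proves (11). ∎

## Appendix E. Proof of Theorem 6

The map $w(x)$ is a submersion on the positive orthant. Hence $\Gamma$ is a manifold with tangent space $\ker H$. Every residual on $\Gamma$ equals $\pm1$, which gives (2). We cut off the losses outside a large ball, as in Appendix C.3.

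Since all entries of $X$ are $\pm1$, we have $\operatorname{tr}H=4|x|^2$. Thus (9) becomes

$$x'=-\mu Px,\qquad\mu=2\gamma(\gamma/s-\vartheta).$$

The sign of $\mu$ is the sign of $\alpha-\alpha_\gamma^*$. Normal vectors have the form $(x_+\odot l,\,-x_-\odot l)$ with $l\in\operatorname{row}(X)$. Therefore

$$x_\pm'=x_\pm\odot(-\mu\mathbf 1\pm l(\tau)),\qquad l(\tau)\in\operatorname{row}(X).$$

Put $p=x_+\odot x_-$ and $\phi=\log(x_+/x_-)$. Then

$$p(\tau)=e^{-2\mu\tau}p(0),\qquad\phi(\tau)-\phi(0)\in\operatorname{row}(X),\qquad w=2p\odot\sinh\phi .$$

These are the optimality conditions for minimizing

$$\Psi_\tau(w)=\sum_j\int_0^{w_j}\operatorname{arsinh}\frac{r}{2p_j(\tau)}\,dr-\langle\phi(0),w\rangle$$

subject to $Xw=Xw^*$. The function $\Psi_\tau$ is strictly convex and superlinear, locally uniformly in $\tau$. The trajectory therefore stays in a compact subset of $\Gamma$ on bounded time intervals, and exists for all time.

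We use a standard fact about finite convex functions on an affine space. If they converge pointwise to a function with a unique minimizer, their minimizers converge to that point. This follows from locally uniform convergence on a small sphere around it.

**Case $\mu>0$.** Here $\Psi_\tau/(2\mu\tau)\to\|w\|_1$ pointwise. The Bernoulli recovery theorem [20, Chapter 9] gives absolute constants $c,C$ such that, if $N\ge Ck\log(en/k)$, then with probability at least $1-2e^{-cN}$ every $k$-sparse vector uniquely minimizes the $\ell_1$ norm given its measurements. This proves (a).

**Case $\mu<0$.** For a standard starting point, all $p_j$ are equal, and the linear term of $\Psi_\tau$ is constant on the constraint set. After removing that term, $4p_1(\tau)\Psi_\tau(w)\to|w|^2$. Hence $w(\tau)\to P_Xw^*$, where $P_X$ projects onto $\operatorname{row}(X)$.

The law of $X$ is invariant under column permutations and sign changes, so

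$$\mathbb EP_X=\frac{\mathbb E\operatorname{rank}X}{n}I .$$

It follows that $\mathbb E|P_Xw^*-w^*|^2\ge1-N/n$.

Finally, suppose $w(\tau)$ is bounded along a sequence $\tau\to\infty$. Since every $p_j(\tau)\to\infty$, we have $\phi(\tau)\to0$ along that sequence. This forces $\phi(0)\in\operatorname{row}(X)$. If that condition fails, then $|w(\tau)|\to\infty$, which completes the proof of (b). ∎
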